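# Restoring Cost based Arc Consistency for Global Cardinality Constraints with Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global cardinality constraint with costs (costgcc) assigns one of $d$ values to each of $n$ variables, bounds the number of uses of each value, and bounds the total cost. Its arc consistency algorithm computes shortest paths between all values, and computes them again whenever a domain is modified. We show how to avoid this repetition. Let $p=n+d$, and let the costs be integers bounded by a polynomial in $p$. After a preprocessing of time $d^2p^{1+o(1)}$, any $k$ changes can be processed in $O(kd^2\log^3p)$ worst-case time. A change rewrites the domain and costs of one variable, or moves one cardinality bound by one. The exact cost of giving any value to any variable is then available in constant time, and the inconsistent values can be listed in time proportional to their number. For an unlimited sequence of changes we obtain $d^2p^{1/2+o(1)}$ worst-case time per change, which is $d^{2.5+o(1)}$ when $n=O(d)$. Both algorithms are randomized, and each answer is correct with high probability.

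**Keywords:** global constraint, filtering algorithm, cardinality constraints with costs, arc consistency, incremental algorithm, minimum cost flow

## 1. Introduction

A constraint solver calls the filtering algorithm of a constraint at every node of its search, and two successive calls often differ in only a few domains. The important question is therefore how quickly arc consistency can be restored after a small modification.

Régin [16] showed that a costgcc is consistent when a minimum cost flow is cheap enough, and that its inconsistent values can be read from the distances in the residual graph of that flow. He also studied the incremental behavior: after $k$ deletions, $k$ shortest path computations repair the flow. The distances are not repaired, however. They take up to $\min(n,d)$ further computations, however small the modification was. For dense domains and $n=\Theta(d)$, every call takes cubic time.

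Later work has kept this recomputation. Sellmann [18] treated the weighted alldiff constraint. Reduced cost filtering [10] is cheaper but incomplete, and Claus, Cambazard and Jost [8] study how several dual solutions make it complete. Schmied and Régin [17] avoid many path computations in practice by using landmarks, with the same worst case. Fast algorithms for flows under deletions [6] track whether a cheap flow exists, but not which values belong to one. The static all-pairs problem has recently been shown to be truly subcubic [3], but we know of no static algorithm that approaches the bounds below.

In an ordinary graph, all distances can be maintained in nearly quadratic amortized time per vertex update [9]. Worst-case bounds have been harder to obtain [19, 1], and Mao [14] reached $\tilde O(n^{2.5})$. These results do not apply directly to a residual graph. Consider $n$ nurses and $n$ wards, each of which needs one nurse. Nurse $i$ can work in ward $i$ at no cost, in ward $i+1$ modulo $n$ at cost 1, and elsewhere at a cost above $n$. If we forbid ward 1 to nurse 1, every nurse moves. One deletion has modified the residual graph at all of its nodes, which a dynamic shortest path algorithm sees as $n$ updates.

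In this paper we obtain two worst-case bounds, for polynomially bounded integer costs and with a polynomially small probability of error. Recall that $p=n+d$.

- After one preprocessing, the distances that follow any $k$ changes are computed in $O(kd^2\log^3p)$ time (Theorem 1). This depends only logarithmically on the number of variables. For constant $k$ and $n=d$, it is within logarithmic factors of the number of values that one deletion can make inconsistent.
- An unlimited sequence of changes is processed in $d^2p^{1/2+o(1)}$ time per change (Theorem 2). For $n=O(d)$ this is Mao's exponent, now for a residual graph.

The idea is to prepare for unknown changes by solving a few randomly overloaded problems, which we call probes. For each value $y$, we take one place away from each of $q$ random values, give these places to $y$, and record the distances to $y$. We prove that, after any $k$ changes, the new distance exceeds the recorded one for only an $O(k/q)$ fraction of the values on average. We also prove that the paths which beat the recorded distances enter $y$ through at most $q+k$ arcs. Trying $q=1,2,4,\ldots$ in turn then costs $O(k)$ per pair of values and per size, on average.

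First we fix the definitions. Then we prove the two facts about probes, which are statements of flow theory. Next we treat consistency, and then arc consistency. We end with some consequences and the limits of the method.

## 2. CSP

Let $X$ be a set of $n$ variables and $V$ a set of $d$ values. Each variable $x$ has a **domain** $D(x)\subseteq V$. An **assignment** gives every variable a value of its domain. A value of a variable is **consistent** with a constraint if some solution of the constraint uses it. Achieving **arc consistency** means removing all the other values.

### 2.1. Global cardinality constraints with costs

**Definition 1** *A **costgcc** is given by integers $l_a,u_a$ for $a\in V$, integers $cost(x,a)$ for $a\in D(x)$, and an integer $H$. An assignment is **admissible** if it uses each value $a$ at least $l_a$ and at most $u_a$ times. It is a **solution** if, in addition, its total cost is at most $H$.*

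We always assume that $0\le l_a\le u_a\le n$ and $\sum_a l_a\le n$. All costs have absolute value at most a fixed integer $\gamma\ge1$, with $\gamma\le p^{O(1)}$. Operations on $O(\log p)$ bits take constant time.

**Definition 2** *The **marginal cost** of $(x,a)$ is the least cost of an admissible assignment that gives $a$ to $x$, or $+\infty$ if there is none. A **filtering table** is a structure that returns any marginal cost in constant time, and lists the inconsistent values in time proportional to their number.*

A value is consistent exactly when its marginal cost is at most $H$.

**Definition 3** *A **change** either replaces the domain and costs of one variable by arbitrary new ones, or increases or decreases one $l_a$ or one $u_a$ by 1.*

Deleting or restoring any number of values of one variable is thus a single change. The bound $H$ may be modified freely, since marginal costs do not depend on it.

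## 3. Flows

### 3.1. Preliminaries

A **transportation network** has a set $I$ of sources, a set $J$ of sinks, and an arc $(x,j)$ of integer cost $c(x,j)$ and unlimited capacity for every $x\in I$ and $j\in J$.

A **balance** is an integer vector $b$ on $I\cup J$ with sum zero. We write $b(Z)$ for its sum over a set $Z$, and $\mathbf 1_Z$ or $\mathbf 1_u$ for indicator vectors. A **flow** for $b$ puts a nonnegative integer on each arc so that outflow minus inflow equals $b(u)$ at every node $u$. One exists exactly when $b\ge0$ on $I$ and $b\le0$ on $J$. We denote by $F(b)$ the minimum cost of such a flow, or $+\infty$ if there is none.

A source $x$ is **attached** to $j$ in $f$ if $f(x,j)>0$. The **residual graph** $R(f)$ contains every arc $(x,j)$, with length $c(x,j)$. It contains $(j,x)$, with length $-c(x,j)$, when $x$ is attached to $j$. Distances in $R(f)$ are denoted by $\delta_f$. Paths are simple, while walks need not be. We write $f+Q$ for the result of sending one unit along the path $Q$. The **entry** of a path or walk ending at a sink $y$ is the source just before $y$.

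For two flows $f_1,f_2$, the **arcs of $f_2-f_1$** are the arcs $(x,j)$ with $f_2(x,j)>f_1(x,j)$ and the arcs $(j,x)$ with $f_2(x,j)<f_1(x,j)$. Each lies in $R(f_1)$, and its reverse lies in $R(f_2)$.

We use the following standard facts [2].

**Property 1** *Let $f$ be an optimal flow for $b$.*

- *$R(f)$ has no negative cycle, and $\delta_f(u,v)=F(b+\mathbf 1_u-\mathbf 1_v)-F(b)$. If $Q$ is a shortest path, then $f+Q$ is optimal for its balance.*
- *There is a **potential** $\pi$ on $J$ such that $j$ minimizes $c(x,\cdot)-\pi(\cdot)$ whenever $x$ is attached to $j$. For a walk from a sink $j$ to a sink $j'$, the **reduced length**, that is, its length plus $\pi(j)-\pi(j')$, is nonnegative.*
- *If $g$ is a flow for $b'$, then $g-f$ is a sum of cycles and of $\frac12\|b-b'\|_1$ paths, all made of arcs of $g-f$.*

**Property 2** ([5]) *In a graph with $m$ arcs and polynomially bounded integer data, a minimum cost flow can be computed deterministically in time $m^{1+o(1)}$.*

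The same bound gives shortest paths from all nodes to a node $y$ when there is no negative cycle. Let every node that can reach $y$ send it one unit, with capacities too large to matter. All arcs used by an optimal flow lie on shortest paths to $y$, so a search from $y$ along them gives the distances and a shortest path tree. A potential is obtained in the same way.

### 3.2. Comparing two flows

A function $\varphi$ on the nodes is **valid** for $f$ if $\varphi(u)\le\ell+\varphi(v)$ for every arc $(u,v)$ of length $\ell$ in $R(f)$. If $f$ is optimal, both $\delta_f(\cdot,y)$ and $-\delta_f(y,\cdot)$ are valid. The next lemma is a form of the classical monotonicity of minimum cost flows [12].

**Lemma 1** *Let $f_1,f_2$ be flows for $b_1,b_2$, and let $\varphi_1,\varphi_2$ be valid for them, with $\varphi_1$ finite and $\varphi_2<+\infty$. Let $Z=\{u:\varphi_2(u)<\varphi_1(u)\}$. Then the number of arcs of $f_2-f_1$ entering $Z$ is at most $(b_1-b_2)(Z)$. In particular, $(b_1-b_2)(Z)\ge0$.*

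**proof:** Let $(u,v)$ be an arc of $f_2-f_1$ of length $\ell$, with $u\in Z$. It lies in $R(f_1)$ and its reverse lies in $R(f_2)$, so
$$\varphi_2(v)\le\varphi_2(u)-\ell<\varphi_1(u)-\ell\le\varphi_1(v).$$
Hence no arc of $f_2-f_1$ leaves $Z$. By conservation, the amount entering $Z$ equals $(b_1-b_2)(Z)$, and each entering arc carries at least one unit. ⊙

### 3.3. Probes

In this subsection, $b$ and $b'$ are balances that are nonnegative on $I$ and at most $-2$ on $J$, with $\frac12\|b-b'\|_1\le k$. Thus $|(b-b')(Z)|\le k$ for every set $Z$. We fix an optimal flow $f'$ for $b'$ and a sink $y$, and we put $\delta'(u)=\delta_{f'}(u,y)$.

**Definition 4** *For $S\subseteq J$, let $b_S=b+\mathbf 1_S-|S|\mathbf 1_y$. The **probe** of $S$ is an optimal flow $g_S$ for $b_S$. We put $P_S(u)=\delta_{g_S}(u,y)$.*

A probe does not depend on $b'$, so it can be computed in advance. Every sink receives flow in $f'$ and in $g_S$, so $\delta'$ and $P_S$ are finite. Both vanish at $y$.

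We call a node $u$ **underestimated** if $P_S(u)<\delta'(u)$. A sink is **exposed** if it is underestimated, or if some source attached to it in $f'$ is underestimated.

**Proposition 1** *Let $S$ be a uniformly random set of $q<|J|$ sinks. The expected number of exposed sinks is at most*
$$k+k\,\frac{|J|+1}{q+1}.$$

**proof:** Let $Z$ be the set of underestimated nodes. It does not contain $y$. Lemma 1, applied to $(f',\delta')$ and $(g_S,P_S)$, gives
$$\#\{\text{arcs of }g_S-f'\text{ entering }Z\}+|S\cap Z|\le (b'-b)(Z)\le k. \tag{1}$$

*Exposed sinks outside $Z$.* Let $j\notin Z$, and let $x\in Z$ be attached to $j$ in $f'$. Then $\delta'(x)=c(x,j)+\delta'(j)$. If $x$ were also attached to $j$ in $g_S$, the same equality would hold for $P_S$, and $j$ would be in $Z$. So $(j,x)$ is an arc of $g_S-f'$ entering $Z$. By (1), the sinks of this kind and the sinks of $S\cap Z$ number at most $k$ together. We bound each group by $k$.

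*Sinks of $Z\setminus S$.* Fix any set $T$ of $q+1$ sinks, and let $\varphi=-\delta_{g_T}(y,\cdot)$. For $j\in T$, Property 1 gives
$$\varphi(j)=F(b_T)-F(b_{T\setminus\{j\}})=P_{T\setminus\{j\}}(j).$$
The function $\varphi$ is valid for $g_T$ and vanishes at $y$. Lemma 1, applied to $(f',\delta')$ and $(g_T,\varphi)$, shows as in (1) that at most $k$ members $j$ of $T$ satisfy $P_{T\setminus\{j\}}(j)<\delta'(j)$.

Now choose $S$ at random, and then $j\notin S$ at random. This is the same as choosing $T=S\cup\{j\}$ at random, and then $j\in T$ at random. So $j$ is underestimated with probability at most $k/(q+1)$.

The expected total is at most $2k+(|J|-q)k/(q+1)$, which is the stated bound. ⊙

The exchange of $j$ with the sample is Clarkson's argument [7], in the form given by Gärtner and Welzl [11].

We now consider the nodes whose new distance is smaller than the recorded one. There may be many of them, but their paths use few entries. A related bound on the arcs entering a node underlies the fault-tolerant subgraphs of [4].

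**Proposition 2** *Suppose that every node has a unique shortest path to $y$ in $R(f')$. For every $S$, the shortest paths of the nodes $u$ with $\delta'(u)<P_S(u)$ have at most $|S|+k$ distinct entries.*

**proof:** Let $Z$ be the set of these nodes. Take $u_1,\ldots,u_r\in Z$ whose paths $Q_1,\ldots,Q_r$ have distinct entries. By uniqueness, two of these paths share only $y$. Therefore $h=f'+Q_1+\cdots+Q_r$ is a flow, with balance $b'+\sum_i\mathbf 1_{u_i}-r\mathbf 1_y$.

Every arc of $R(h)$ is an arc of $R(f')$ or the reverse of an arc of some $Q_i$. Hence $\delta'$ is valid for $h$. Apply Lemma 1 to $(g_S,P_S)$ and $(h,\delta')$. Since $y\notin Z$,
$$0\le(b-b')(Z)+|S\cap Z|-r\le k+|S|-r.\quad ⊙$$

### 3.4. Removal of ties

The remaining case is $\delta'(u)=P_S(u)$. We want this equality to mean that the recorded path is still the shortest one. A variant of the isolation lemma [15] ensures it.

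**Lemma 2** *Add to each cost an independent uniform integer of $\{0,\ldots,\rho-1\}$. Let $\beta,\beta'$ be fixed balances that admit flows and have total supply less than $U$. Let $u$ be a node and $y$ a sink. Each of the following statements fails with probability at most $(8U+1)|I||J|/\rho$.*

- *(a) The optimal flow for $\beta$ is unique.*
- *(b) If $g,g'$ are optimal for $\beta,\beta'$, and $Q,Q'$ are shortest paths from $u$ to $y$ in $R(g),R(g')$ of equal length, then $Q=Q'$.*

**proof:** Fix all costs except the cost $\theta$ of one arc $e$. For each balance concerned, $F$ is a concave piecewise linear function of $\theta$ with slopes in $\{0,\ldots,U\}$. It has at most $U$ breakpoints. Away from them, every optimal flow has the slope as its value on $e$. Two distinct optimal flows differ on some arc, so a union bound over the arcs proves (a).

For (b), we may assume that both paths exist. Consider
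$$\Delta(\theta)=F(\beta+\mathbf 1_u-\mathbf 1_y)-F(\beta)-F(\beta'+\mathbf 1_u-\mathbf 1_y)+F(\beta').$$
Suppose that (b) fails. Then $\Delta=0$, and $Q,Q'$ send different signed amounts through some arc $e$. For this arc, either $\theta$ is one of the at most $4U$ breakpoints of the four terms, or the slope of $\Delta$ at $\theta$ is the difference of the two amounts, which is not zero. The second case leaves at most one value of $\theta$ in each of at most $4U+1$ pieces. A union bound over the arcs completes the proof. ⊙

Taking $\beta=\beta'$ in (b) gives uniqueness of shortest paths.

## 4. Consistency for a costgcc

We use a variant of the value network of [16] in which every change becomes a change of balance.

**Definition 5** *The **network** of a costgcc has the following sinks:*

- *each value $a$, with demand $u_a+2$;*
- *a node $t$, with demand $n-\sum_a l_a+2$.*

*It has the following sources:*

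- *each variable $x$, with supply 1 and cost $cost(x,a)$ towards each $a\in D(x)$;*
- *for each value $a$, a slack source with supply $u_a-l_a$ and cost 0 towards $a$ and $t$;*
- *for each sink, an anchor with supply 2 and cost 0 towards that sink.*

*All other arcs are **forbidden** and have cost $4n\gamma$.*

The anchors only serve to make every demand at least 2. There are $d+1$ sinks and $O(p)$ sources, and the total supply is less than $U=3p^2$.

The flows that avoid the forbidden arcs correspond to the admissible assignments and have the same cost, which is at most $n\gamma$. In such a flow each source is attached to at most two sinks. Every other flow costs more than $n\gamma$.

Changing $l_a$ or $u_a$ by 1 changes the balance by one unit at two nodes. To change a variable, we set its supply to 0 and add a **new source** with supply 1 and the new costs. We may regard this source as having been present from the start with supply 0. No residual arc then enters it, so it affects no flow and no distance between the other nodes.

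Thus two constraints that differ by $k$ changes are described by one network and two balances $b,b'$ with $\frac12\|b-b'\|_1\le k$.

From now on we multiply all costs by $B=U\rho$ and then perturb them as in Lemma 2, with $\rho=p^{O(1)}$. The symbol $c$ denotes these perturbed costs. The perturbation of a flow totals less than $B$, so its true cost is its perturbed cost divided by $B$ and rounded down.

The next proposition is Régin's reduction to distances between values [16, Corollary 3].

**Proposition 3** *Let $f'$ be an optimal flow for $b'$. If it uses a forbidden arc, there is no admissible assignment. Otherwise, let the variable $x$ be attached to $j$, and let $a\in D(x)$. The marginal cost of $(x,a)$ is*
$$\left\lfloor\frac{F(b')+c(x,a)-c(x,j)+\delta_{f'}(a,j)}{B}\right\rfloor$$
*if this number is at most $n\gamma$, and $+\infty$ otherwise.*

**proof:** The first claim follows from the choice of the forbidden cost. The cheapest flow that uses $(x,a)$ costs $c(x,a)+F(b'+\mathbf 1_a-\mathbf 1_x)$, which equals $c(x,a)+F(b')+\delta_{f'}(a,x)$. The only residual arc entering $x$ is $(j,x)$. ⊙

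For sinks $j\ne j'$, let $T(j,j')$ be a balanced search tree of the sources $x$ attached to $j$, ordered by $c(x,j')-c(x,j)$. When $j$ and $a$ are values, the variables of $T(j,a)$ that have $a$ in their domain come first, in order of marginal cost. Those for which $a$ is inconsistent therefore form an interval. So the trees and the distances between sinks yield a filtering table after $O(d^2)$ searches.

**Property 3** *Suppose that we have an optimal flow $f$ for $b$, a potential and the trees. We can obtain an optimal flow $f'$ for $b'$, with its cost, a potential and its trees, in $O(kd^2\log p)$ time. For each sink $j$, only $O(k)$ sources satisfy $f'(x,j)>f(x,j)$, and they are listed.*

**proof:** For each unit of supply that a source loses, remove one unit from one of its arcs. For each unit that it gains, add one unit to an arc $(x,j)$ minimizing $c(x,j)-\pi(j)$. The potential is preserved. Only sinks are now out of balance, by $O(k)$ units in total.

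Apply the successive shortest path algorithm [2] on the sinks, taking the first element of $T(j,j')$ as the arc from $j$ to $j'$. Each of the $O(k)$ augmentations needs one run of Dijkstra's algorithm on $d+1$ nodes. It modifies $O(d)$ attachments, each of which costs $O(d)$ tree operations, and it adds at most one unit to the arcs entering any one sink. ⊙

## 5. Arc consistency for a costgcc

It remains to compute the distances between all sinks in $R(f')$. We now write $\delta'(u,y)$ for $\delta_{f'}(u,y)$.

### 5.1. The index

Let $\lambda=\lfloor\log_2d\rfloor+1$. For $0\le i<\lambda$, draw a uniformly random set $S_i$ of $2^i$ sinks.

The **index** of a costgcc with balance $b$ contains an optimal flow $f$, a potential and the trees. For every sink $y$ and every $i<\lambda$, we also compute the probe $g_{i,y}$ of $S_i$ for $y$ and record:

- for every node $u$, its distance $P_i(u,y)$ to $y$ in $R(g_{i,y})$ and, if $u\neq y$, the entry $e_i(u,y)$ of a shortest path;
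- for every sink $j$, the sources $x$ with $g_{i,y}(x,j)<f(x,j)$.

We put $P_\lambda=+\infty$. By Property 2, the index is built in time $d^2p^{1+o(1)}$.

For a new source $x$, we have $P_i(x,y)=\min_j\bigl(c(x,j)+P_i(j,y)\bigr)$. Its entry is that of a minimizing $j$, or $x$ itself if $j=y$. These data are computed when the changes arrive, in $O(kd^2\lambda)$ time in total.

We say that the costs are **generic** if Lemma 2(a) holds for $b$, and Lemma 2(b) holds for $b'$ paired with itself and with the balance of each probe, for all relevant $u$ and $y$. These are polynomially many conditions. For any constant $\alpha$, a suitable $\rho=p^{O(1)}$ makes the costs generic with probability at least $1-p^{-\alpha}$.

Until Theorem 1, we assume that the costs are generic and that $f'$ uses no forbidden arc. Shortest paths to sinks in $R(f')$ are then unique, and:

> **(E)** If $u\ne y$ and $\delta'(u,y)=P_i(u,y)$, then the shortest path from $u$ to $y$ in $R(f')$ has entry $e_i(u,y)$.

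### 5.2. Thresholds

Let $j\neq y$ be sinks and let $i<\lambda$. Let $X_i(j,y)$ be the set of sources $x$ attached to $j$ in $f'$ for which $g_{i,y}(x,j)<f(x,j)$ or $f'(x,j)>f(x,j)$. Any other source attached to $j$ in $f'$ is also attached to $j$ in $g_{i,y}$.

The difference $g_{i,y}-f$ contains no cycle. Indeed, such a cycle lies in $R(f)$ and its reverse lies in $R(g_{i,y})$, so it has length zero, which contradicts the uniqueness of $f$. The difference is therefore a sum of at most $2^i$ paths. With Property 3, this shows that $X_i(j,y)$ can be listed in $O(2^i+k)$ time.

Define the **threshold**
$$\Theta_i(j,y)=\min\Bigl\{P_i(j,y),\ \min_{x\in X_i(j,y)}\bigl(P_i(x,y)-c(x,j)\bigr)\Bigr\}.$$
For every source $x$ attached to $j$ in $f'$, we have
$$\delta'(x,y)=\delta'(j,y)+c(x,j)\qquad\text{and}\qquad\Theta_i(j,y)\le P_i(x,y)-c(x,j). \tag{2}$$
For $x\notin X_i(j,y)$, the inequality holds because $(j,x)$ is an arc of $R(g_{i,y})$. By the equality in (2), if $\delta'(j,y)>\Theta_i(j,y)$, then $j$ is exposed for the probe $g_{i,y}$.

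Below the threshold, the entry can be predicted.

**Proposition 4** *Let the shortest path from $j$ to $y$ in $R(f')$ begin with $j,x,j_1$, where $j_1\ne y$, and let $v$ be its entry. If $\delta'(j,y)\le\Theta_i(j,y)$, then at least one of the following holds:*

- *(i) $\delta'(j_1,y)<P_i(j_1,y)$;*
- *(ii) $v=e_i(u,y)$ for $u=j$ or for some $u\in X_i(j,y)$.*

**proof:** By (2), $\delta'(x,y)\le P_i(x,y)$. If this inequality is strict, then
$$c(x,j_1)+\delta'(j_1,y)=\delta'(x,y)<P_i(x,y)\le c(x,j_1)+P_i(j_1,y),$$
which gives (i).

Suppose that it is an equality. If $x\in X_i(j,y)$, then (E) gives $v=e_i(x,y)$. Otherwise $(j,x)$ is an arc of $R(g_{i,y})$, so
$$P_i(j,y)\le P_i(x,y)-c(x,j)=\delta'(j,y)\le\Theta_i(j,y)\le P_i(j,y).$$
All these terms are equal, and (E) gives $v=e_i(j,y)$. ⊙

### 5.3. The algorithm

As in [13, 9], we run one version of Dijkstra's algorithm on all pairs at once. Its priority queue holds two kinds of items.

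- A **label** of the pair $(j,y)$ records the length, the number of arcs and the entry of a walk from $j$ to $y$ in $R(f')$. Its key is (reduced length, number of arcs). To **propose** a label is to insert it in the queue.
- An **alarm** of the pair $(j,y)$ at length $\Theta$ has key $(\Theta+\pi(j)-\pi(y),+\infty)$.

Keys are ordered lexicographically, and $\pi$ is the potential of $f'$.

Each unsettled pair has a **level** in $\{0,\ldots,\lambda\}$, which tells which probe it currently uses. The set $L_i(y)$ is initially empty. It collects the entries of the settled paths that beat the probe of level $i$.

```
ALLDISTANCES
  settle each pair (y,y) with the empty path
  for each pair (j,y) with j ≠ y do
      propose the path j,x,y where x is first in T(j,y)
      ENTER(j,y,0)
  while the queue is not empty do
      remove an item of smallest key; let (j,y) be its pair
      if (j,y) is already settled then discard the item
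      else if the item is an alarm then ENTER(j,y,level(j,y)+1)
      else
          settle (j,y) with this label; let v be its entry
          make the proposals that were waiting for (j,y)
          for i = 0 to λ do
              if length of the label < P_i(j,y) and v ∉ L_i(y) then
                  add v to L_i(y)
                  for each unsettled (j',y) of level i do OFFER(j',y,v)

ENTER(j,y,i)
  level(j,y) ← i
  for each v ∈ L_i(y) do OFFER(j,y,v)
  if i < λ then
      for each u ∈ {j} ∪ X_i(j,y) do OFFER(j,y,e_i(u,y))
      insert an alarm of (j,y) at length Θ_i(j,y)

OFFER(j,y,v)
  for each sink j2 to which v is attached in f' do     // at most two
      as soon as (j,j2) is settled, propose for (j,y)
          the walk of (j,j2) followed by j2,v,y
```

*Algorithm 1.* Computation of the distances between sinks from the index.

For $j\neq y$, the **true label** of $(j,y)$ is that of its shortest path. Let $\kappa(j,y)$ be its key. Every other walk from $j$ to $y$ has a larger key. Every proper subpath between two sinks has a smaller key.

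**Proposition 5** *Algorithm 1 settles every pair with its true label. A pair $(j,y)$ leaves level $i$ for level $i+1$ only if $\delta'(j,y)>\Theta_i(j,y)$.*

**proof:** The algorithm terminates, since each pair is settled once and enters each level at most once.

For a key $\kappa$, let $\tau(\kappa)$ be the first time, between iterations of the loop, at which the queue contains no smaller key. Only keys smaller than $\kappa$ have been removed before this time. In particular, a pair $(j,y)$ with $j\neq y$ is still unsettled at $\tau(\kappa(j,y))$.

We prove by induction on $\kappa=\kappa(j,y)$ that its true label has been proposed by time $\tau(\kappa)$. This implies that the pair is settled with its true label before any larger key is removed. By the induction hypothesis, all pairs of smaller key are therefore correctly settled at time $\tau(\kappa)$.

If the shortest path has two arcs, it is proposed at the start. Otherwise it begins with $j,x,j_1$ and ends with $j_2,v,y$, where $j_1\ne y$. The pairs $(j_1,y)$ and $(j,j_2)$ have smaller keys, so they are correctly settled. It suffices to show that $v$ has been offered to $(j,y)$.

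Let $i$ be the level of $(j,y)$ at time $\tau(\kappa)$. Every member of $L_i(y)$ has been offered to it, either when it entered this level or when that member was added.

- If $i=\lambda$, then $v\in L_\lambda(y)$, because $(j_1,y)$ was settled with entry $v$.
- If $i<\lambda$, the alarm of level $i$ is still in the queue. Its key is at least $\kappa$, so $\delta'(j,y)\le\Theta_i(j,y)$ and Proposition 4 applies. In case (i), settling $(j_1,y)$ ensured that $v\in L_i(y)$. In case (ii), ENTER offered $v$.

This completes the induction. Finally, if $\delta'(j,y)\le\Theta_i(j,y)$, the alarm of level $i$ has a key larger than $\kappa(j,y)$. The pair is then settled before this alarm is removed. ⊙

### 5.4. Complexity

Let $N_{i,y}$ be the number of sinks exposed for the probe $g_{i,y}$, and let
$$W=kd^2\lambda+\sum_{y}\sum_{i<\lambda}2^{i}N_{i,y}.$$

**Property 4** *With generic costs, Algorithm 1 runs in $O(W\log p)$ time. For any fixed costs, the expectation of $W$ over the sets $S_i$ is $O(kd^2\lambda)$.*

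**proof:** All settled labels are true, so Proposition 2 gives $|L_i(y)|\le2^i+k$ for $i<\lambda$. Also $|L_\lambda(y)|\le d<2^\lambda$. Hence a pair generates $O(2^i+k)$ offers and other operations at level $i$, each of which takes $O(\log p)$ time. We keep a list of the unsettled pairs for each $y$ and each level.

For a fixed $y$, there are $d$ pairs at level 0. By Proposition 5 and the remark after (2), at most $\min(d,N_{i,y})$ pairs enter level $i+1$. The number of operations for $y$ is therefore
$$O\Bigl(kd\lambda+\sum_{i<\lambda}2^iN_{i,y}\Bigr).$$
By Proposition 1, the expectation of $2^iN_{i,y}$ is at most $k2^i+k(d+2)$, which is $O(kd)$. ⊙

**Theorem 1** *Fix a constant $\alpha$. A costgcc with $n$ variables, $d$ values and polynomially bounded integer costs can be preprocessed in time $d^2p^{1+o(1)}$ so that the following holds. Given any $k\ge1$ changes, chosen independently of the random bits, and any bound $H$, a filtering table of the resulting constraint is computed in worst-case time*
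$$O(kd^2\log^3p).$$
*The table is correct with probability at least $1-p^{-\alpha}$. The preprocessing depends neither on the changes nor on $k$, and it can be reused.*

**proof:** Build $\Theta(\alpha\log p)$ independent indexes. Choose $\rho$ so that all of them have generic costs for the given changes with probability at least $1-p^{-\alpha}/2$.

Try the indexes in turn. For each one, compute $f'$ by Property 3. If it uses a forbidden arc, report that there is no admissible assignment. Otherwise compute the data of the new sources and run Algorithm 1. Abandon the attempt if it exceeds a time limit of $O(kd^2\lambda\log p)$. The first attempt that finishes gives the filtering table by Proposition 3.

By Markov's inequality, each index has $W$ at most twice its expectation with probability at least $1/2$. So some index has this property with probability at least $1-p^{-\alpha}/2$. If the constant in the time limit is large enough and all costs are generic, Property 4 shows that its attempt finishes. With generic costs, every attempt that finishes is correct by Proposition 5.

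There are $O(\log p)$ attempts, and $\lambda=O(\log p)$. All modifications of the flows and trees are logged. They are undone, within the same time bound, when the table is no longer needed. ⊙

### 5.5. An unlimited sequence of changes

We rebuild the indexes in the background, as is usual for worst-case bounds [19].

**Theorem 2** *Fix a constant $\alpha$, and consider a costgcc whose integer costs remain polynomially bounded. After a preprocessing of time $d^2p^{1+o(1)}$, a filtering table can be provided after each change of an unlimited sequence in worst-case time*
$$d^2p^{1/2+o(1)}.$$
*The first $r$ tables are all correct with probability at least $1-rp^{-\alpha}$. This holds even if each change depends on the marginal costs returned earlier.*

**proof:** Divide the sequence into periods of $s=\lceil\sqrt p\rceil$ changes. During each period, run the preprocessing of Theorem 1 on the constraint as it stood at the start of that period, doing a $1/s$ fraction of the work after each change. This computation uses its own copy of the constraint, which it first brings up to date from the log of changes. It costs $d^2p^{1/2+o(1)}$ per change.

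Tables are computed from the most recent completed preprocessing. It is at most $2s$ changes old, so Theorem 1 takes $O(d^2\sqrt p\log^3p)$ time.

Correct marginal costs depend only on the constraint. Until the first error, the changes are therefore those that would have been chosen in response to an exact algorithm, and these are independent of our random bits. A union bound gives the stated probability. ⊙

## 6. Discussion

### 6.1. Use during the search

The values removed by the filtering algorithm itself need not be reported as changes. They belong to no solution, so leaving them in the stored domains alters neither the solutions at the current node nor those below it. Only the variables modified by branching or by other constraints count towards $k$.

An index is also unaffected by backtracking. It serves any node within $k$ changes of the node where it was built, whether that node is a descendant or not.

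### 6.2. Regrets and singleton tests

Régin [16, Section 6.4] proposed to guide the search by exact regrets. The regret of a variable is the difference between its two smallest marginal costs, so a filtering table gives all of them.

Fixing a variable is one change. Theorem 1 therefore performs each singleton test in $O(d^2\log^3p)$ time. For $n=d$, we obtain the optimal costs of all $\Theta(n^4)$ pairs of assignments $(x,a),(x',a')$ in $O(n^4\log^3n)$ time. Running the original algorithm for each test takes $O(n^5)$ time.

### 6.3. Shortest paths as a special case

Take a digraph on $n$ vertices with positive, polynomially bounded integer lengths. Give each vertex $i$ a value $i$ with $l_i=u_i=1$, and a variable $x_i$. This variable takes $i$ at cost 0, or an out-neighbor of $i$ at the length of the corresponding arc. The identity is the unique optimal assignment, and the distances between values are those of the graph.

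A change can replace all the arcs leaving a vertex. So Theorem 1 recomputes all distances after $k$ arc or vertex failures in $O(kn^2\log^3n)$ time. Theorem 2 gives the exponent $2.5$ of [14], although that paper also allows all the arcs entering a vertex to be replaced in one update.

### 6.4. Limits

The term $d^2$ is unavoidable when $n=d$ and the removed values must be listed. Take $l_a=0$, $u_a=n$ and $H=1$, and let one value $a_1$ cost 0 and all other values cost 1 for every variable. Every value is consistent. Deleting $a_1$ from one domain makes $(n-1)(d-1)$ values of the other variables inconsistent.

Our bounds do not exploit sparse domains. If the sum $m$ of the domain sizes is small, the $\tilde O(\min(n,d)\,m)$ bound of [16] may be better. Moreover, the trees of Section 4 already allow a recomputation in $\tilde O(d^3)$ time per change. Theorem 1 improves polynomially on this when $k\le d^{1-\varepsilon}$, and Theorem 2 when $n\le d^{2-\varepsilon}$.

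The results are theoretical, and we have not implemented the algorithms. We do not know whether a nearly quadratic worst-case bound holds for unlimited sequences, or whether randomization can be avoided.

## 7. Conclusion

We have shown that arc consistency for a costgcc need not be recomputed from scratch, although one deletion may rearrange the whole optimal assignment. With polynomially bounded integer costs, a logarithmic number of random probes per value prepares for any $k$ changes. These are then processed in time nearly linear in $kd^2$, with high probability of success. Periodic rebuilding extends this to unlimited sequences, with worst-case time $d^{2.5+o(1)}$ per change when $n=O(d)$.
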